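# An Elementary Proof of the Bias Bound for Inner Products Recovered from Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian random projections are often stored with only a few bits each. Li and Slawski (NIPS 2017) showed that after $b$-bit Lloyd-Max quantization, the ordinary inner product still estimates the cosine similarity $\rho$ with squared bias at most $4\rho^2D_b^2$, where $D_b\approx 2.72\cdot 2^{-2b}$. Their proof goes through the Hermite expansion of the bivariate normal density. We replace it by two observations: the quantizer is monotone, and a square is non-negative. The bound on the quantizer's distortion, which the original proof quotes, also receives a short proof valid at every bit depth. The theorem is thus obtained with its original constant from basic probability and calculus alone.

## 1 Introduction

Random projections (RPs) shorten vectors while nearly keeping their inner products [8]. Quantizing the projections saves further space, down to one bit each in [4]. The paper [9] recovers similarities from quantized RPs by maximum likelihood. The paper [10] of Li and Slawski studies the cheaper option of multiplying the quantized values directly. Its main result, Theorem 1, bounds the resulting bias. The paper [11] refines that analysis and allows different quantizers for the two vectors.

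The proof in [10] has two parts. The first bounds the bias by the distortion of the quantizer, using Hermite polynomials. The second quotes a bound on that distortion, namely the formula of Panter and Dite [13]. In the present note, we carry out the first part in a few lines and without any series expansion. We also prove the second part, because the theorem needs it for each finite $b$, whereas the classical formula describes the limit $b\to\infty$.

**Notation.** We write $\phi$ for the $N(0,1)$ density. Other symbols follow [10], except that we distinguish the distortion $\delta_b$ from its upper bound $D_b$.

**Supplement.** Complete proofs follow the references. They do not rely on any cited result.

**Basic setup.** Let $x,x'\in\mathbb R^d$ be unit vectors with $\rho=\langle x,x'\rangle$, and let $A$ be a $k\times d$ matrix with i.i.d. $N(0,1)$ entries. The $k$ coordinate pairs of $z=Ax$ and $z'=Ax'$ are independent copies of

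$$(Z,Z')\sim N_2\left(\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right).\tag{1}$$

As in [10], we take $\rho\ge0$. The quantizers below are odd, so replacing $x'$ by $-x'$ only changes the signs of $\rho$ and of the bias.

## 2 Bias of similarity estimation based on quantized RPs

We first describe the quantizer, then state the theorem, and finally compare its proof with earlier ones.

**Quantization.** Let $b\ge1$ be an integer and $K=2^{b-1}$. Thresholds $0=t_0<t_1<\dots<t_K=\infty$ and codes $\mu_1,\dots,\mu_K$ define the map

$$Q(z)=\operatorname{sign}(z)\,\mu_s\qquad\text{if } |z|\in[t_{s-1},t_s).\tag{2}$$

The points $\pm t_s$ divide the real line into $2^b$ intervals, called bins.

**Lloyd-Max quantizer.** From now on, $Q$ is the map of the form (2) with the smallest distortion $\mathbf E[\{Z-Q(Z)\}^2]$. We denote this minimum by $\delta_b$.

**Proposition 1.** *For every $b\ge1$, we have $\delta_b\le D_b:=\frac{3^{3/2}2\pi}{12}\,2^{-2b}$.*

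### 2.1 The linear estimator

Let $q,q'$ be obtained by applying $Q$ to each coordinate of $z,z'$, and let $\widehat\rho_{\rm lin}=\langle q,q'\rangle/k$. For every $k$,

$$\operatorname{Bias}_\rho(\widehat\rho_{\rm lin})=\mathbf E[Q(Z)Q(Z')]-\rho .$$

**Theorem 1.** *For all $b\ge1$ and $\rho\in[0,1]$,*

$$\rho\,\delta_b\;\le\;-\operatorname{Bias}_\rho(\widehat\rho_{\rm lin})\;\le\;2\rho\,\delta_b.\tag{3}$$

*In particular, $\operatorname{Bias}^2_\rho(\widehat\rho_{\rm lin})\le4\rho^2D_b^2$.*

The last assertion is Theorem 1 of [10]. The two-sided form (3) is implicit in the supplement of that paper.

### 2.2 Direct argument vs. Hermite expansion

**The bias.** Let $e=Z-Q(Z)$ and $e'=Z'-Q(Z')$. As in [10], a line of algebra reduces (3) to

$$\mathbf E[e\,Q(Z')]\ge0\qquad\text{and}\qquad\mathbf E[e\,e']\ge0.\tag{4}$$

These are properties (P2) and (P1) in the supplement of [10], and they account for most of the work there. The density of (1) is expanded in Hermite polynomials, and the series is integrated and then differentiated term by term. This shows that $\mathbf E[Q(Z)Q(Z')]$ is convex in $\rho$ and gives its slope at zero. The inequalities (4) are then deduced from the behavior at $\rho=0$ and $\rho=1$.

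The shortest version of the Hermite argument that we know starts from $\mathbf E[Q(Z)Q(Z')]=\sum_{j\ge1}a_j^2\rho^j$, where the $a_j$ are the normalized Hermite coefficients of $Q$, and uses $a_1=\sum_ja_j^2=1-\delta_b$. It is brief once the Hermite basis, its completeness and Mehler's formula are granted. It yields the slightly better upper bound $\rho(2\delta_b-\delta_b^2)$, which to our recollection is due to [11].

The proof in §B needs none of these tools and keeps $\rho$ fixed. It rewrites each quantity in (4) as the mean of a non-negative random variable. One further line recovers the improved bound. The devices themselves are classical. The first is the idea behind Chebyshev's inequality for similarly ordered functions [7], applied within each bin. The second is the common-factor representation of correlated normal variables [5]. Identity (B.1), also used in [10], is a case of Bussgang's identity [3].

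**The distortion.** Section C has no counterpart in [10], and every version of the Hermite argument needs Proposition 1 as well. We prove it by testing the companding quantizer of [1, 13]. A dithered version of that quantizer is analyzed in [6] for sub-Gaussian inputs, with the same constant up to an $o(1)$ term. For Gaussian input, we avoid an error term by combining two familiar properties of log-concave densities: an inequality of Hermite-Hadamard type, and concavity of the density as a function of the quantile level (cf. [2]). We do not know of an earlier proof of Proposition 1 that covers all $b$.

## 3 Conclusion

The bias bound of Li and Slawski follows from the centroid property and the monotonicity of the Lloyd-Max quantizer, together with two ways of generating a correlated normal pair. Its constant comes from a single integral over one bin. It would be interesting to know whether the variance comparison $\operatorname{Var}(Q(Z)Q(Z'))\le\operatorname{Var}(ZZ')$, checked numerically in [10], has an equally direct proof.

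# Supplement

## A Preparations

Mean squared deviation is minimized only by the mean. Each code of the Lloyd-Max quantizer is therefore the conditional mean of $Z$ on its bin. In particular, each code lies in its own bin. With $e=Z-Q(Z)$, this gives

$$\mathbf E[e\mid Q(Z)]=0,\qquad Q\text{ is non-decreasing}.\tag{A.1}$$

Since $Q$ is bounded, all expectations below are finite.

## B Proof of Theorem 1

*Proof.* Let $e'=Z'-Q(Z')$, and write $Z'=\rho Z+\xi$, where $\xi\sim N(0,1-\rho^2)$ is independent of $Z$. By (A.1), $\mathbf E[eQ(Z)]=0$, so

$$\mathbf E[eZ']=\rho\,\mathbf E[eZ]=\rho\,\mathbf E[e^2]=\rho\delta_b.\tag{B.1}$$

Take expectations in $ZZ'-Q(Z)Q(Z')=eZ'+e'Q(Z)$. Using the exchangeability of $(Z,Z')$, and then $Q(Z')=Z'-e'$, we obtain

$$-\operatorname{Bias}_\rho(\widehat\rho_{\rm lin})\;=\;\rho\delta_b+\mathbf E[e\,Q(Z')]\;=\;2\rho\delta_b-\mathbf E[e\,e'].\tag{B.2}$$

Hence (3) holds if both expectations in (B.2) are non-negative.

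(i) Put $Y=\rho Q(Z)+\xi$, so that $Z'=Y+\rho e$. By (A.1) and independence, $\mathbf E[e\mid Q(Z),\xi]=0$, and thus $\mathbf E[eQ(Y)]=0$. Since $Q$ is non-decreasing and $\rho\geq 0$,

$$\mathbf E[e\,Q(Z')]=\mathbf E\big[e\,\{Q(Y+\rho e)-Q(Y)\}\big]\ge0.$$

(ii) Realize (1) as $Z=\sqrt\rho\,W+\sqrt{1-\rho}\,V$ and $Z'=\sqrt\rho\,W+\sqrt{1-\rho}\,V'$, with $W,V,V'$ i.i.d. $N(0,1)$. Given $W$, the errors $e$ and $e'$ are i.i.d., so

$$\mathbf E[e\,e']=\mathbf E\big[(\mathbf E[e\mid W])^2\big]\ge0.$$

This proves (3). Squaring and applying Proposition 1, proved below, gives $\operatorname{Bias}^2_\rho(\widehat\rho_{\rm lin})\le4\rho^2D_b^2$. $\square$

**Remark.** Since $\mathbf E[W\mid Z]=\sqrt\rho\,Z$, the Cauchy-Schwarz inequality in (ii) gives $\mathbf E[ee']\ge(\mathbf E[eW])^2=\rho\delta_b^2$. By (B.2), this is the improved bound $\rho(2\delta_b-\delta_b^2)$ mentioned in §2.2.

## C Proof of Proposition 1

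*Proof.* It suffices to exhibit one quantizer of the form (2) with distortion at most $D_b$. Let $g$ be the $N(0,3)$ density, so that

$$\phi=3^{3/2}2\pi\,g^3.\tag{C.1}$$

Cut the line into $L=2^b$ bins, each of probability $1/L$ under $g$. As the code of a bin, take the median of $g$ restricted to that bin. By the symmetry of $g$, this quantizer has the form (2).

Fix a bin $B$, bounded or not, with code $m$. We use the increasing change of variable $u=\int_m^zg(y)\,dy$, which maps the interior of $B$ onto $(-h,h)$, where $h=1/(2L)$.

For $y$ between $m$ and $z$, the reflected point $\bar y=m+z-y$ satisfies $y^2+\bar y^2\le m^2+z^2$. Hence $g(y)+g(\bar y)\ge2\sqrt{g(y)g(\bar y)}\ge2\sqrt{g(m)g(z)}$. Integrating over these $y$ and squaring, we get

$$(z-m)^2\,g(m)\,g(z)\le u^2.\tag{C.2}$$

Next, $\frac{d}{du}g(z)=g'(z)/g(z)=-z/3$ is decreasing. So $g(z)$ is a concave function of $u$ and lies below its tangent at $u=0$:

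$$g(z)\le g(m)-mu/3.\tag{C.3}$$

Using (C.2) with $du=g(z)\,dz$, and then (C.3),

$$\int_B(z-m)^2g(z)^3\,dz\;\le\;\int_{-h}^hu^2\,\frac{g(z)}{g(m)}\,du\;\le\;\int_{-h}^h\Big(u^2-\frac{m\,u^3}{3g(m)}\Big)du\;=\;\frac{2h^3}{3}=\frac1{12L^3}.$$

Summing over the $L$ bins and using (C.1), the distortion is at most $3^{3/2}2\pi/(12L^2)=D_b$. $\square$

**Remark.** If the form (2) is not required, the same construction works for any number $L\ge1$ of levels. Thus $L^2$ times the optimal distortion never exceeds its known limit $\sqrt3\,\pi/2$. In the notation of [12, (2.5) and (2.11)], the constants $C(1)$ and $Q(1)$ coincide.
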